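\documentclass[amsmath,amssymb,aps,pra,onecolumn]{revtex4-2}
\usepackage{physics}
\usepackage[ruled]{algorithm2e}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}
\newcommand{\SW}{\mathrm{SWAP}}
\newcommand{\Or}{\mathcal{O}}

\begin{document}

\title{A short proof of a corrected runtime theorem for the quantum diffusion map}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The quantum diffusion map of Sornsaeng, Dangniam, Palittapongarnpim and Chotibut rests on a theorem that bounds the time needed to eigen-decompose the Markov transition matrix of a Gaussian kernel on $N$ points. We give a short proof of this bound, using a different circuit and one condition on the error parameters that cannot be dropped. The circuit is built from a single isometry and never computes a degree. Given the coherent-state data oracle, its inverse, and bounds $\Delta\le d_i\le\kappa\Delta$ on the degrees, it reaches eigenvalue accuracy $\epsilon$ and state error $\delta$ in time $\epsilon^{-1}\sqrt{\kappa N/(\Delta\delta)}$, up to logarithmic factors. When the degree bounds are tight up to constants, this is within the published bound provided that the phase error $\epsilon_D$ in that bound is $O(\sqrt{\Delta/N}\log^2N)$. The condition holds for every dataset once $\epsilon_D$ is small enough for the original circuit to detect the degrees. We also prove that $\Omega(\sqrt{N/\Delta})$ oracle calls are necessary for $\kappa=3$ and small constant errors. For constant $\kappa$ and constant errors, the advertised $O(\log^3N)$ runtime is therefore false in general in the oracle model, and true when all degrees are $\Omega(N/\log^4N)$.
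\end{abstract}

\maketitle

\section{INTRODUCTION}

High-dimensional data often lie near a set of much lower dimension. The diffusion map \cite{CL} finds coordinates on such a set from the eigenvectors of a random walk between similar data points. Its uses range from the visualization of biological data \cite{Moon} to the classification of phases of matter \cite{RS}. Diagonalizing the walk on $N$ points takes $O(N^3)$ operations by standard methods, which makes it a natural target for quantum algorithms.

Sornsaeng, Dangniam, Palittapongarnpim and Chotibut \cite{qDM} proposed such an algorithm, the quantum diffusion map (qDM). Their main theorem bounds the time needed to prepare a state that pairs the eigenvalues of the transition matrix with its right eigenvectors. The proof assembles the degree matrix from density matrix exponentiation, commutator product formulas and a Hadamard product. It then runs phase estimation three times, twice in order to take the inverse square root of the degrees. The closest later treatment we know, by Liu \textit{et al.}~\cite{Liu}, uses block-encodings, but it too builds the kernel and the degree matrix separately and estimates the degrees.

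Here we observe that the degree matrix need not be built. The vector with entries $\sqrt{K_{ij}}$, taken along row $i$ of the kernel, has length $\sqrt{d_i}$. Amplitude amplification normalizes this vector, and so divides by $\sqrt{d_i}$ without learning it. This gives the symmetrized transition matrix. If one known entry is appended to the vector beforehand, the same normalization turns that entry into the factor $d_i^{-1/2}$ needed for the right eigenvectors, up to a known constant and a small relative error. The proof reduces to two one-line identities and one error estimate.

The ingredients have earlier sources. Writing a symmetrized transition matrix as a compression of the swap is due to Szegedy \cite{Szegedy}. Childs \cite{Childs} used row states with an extra basis state to make a walk lazy, and Berry and Childs \cite{BC} prepared row states by amplitude amplification, following Grover \cite{Grover}. Our contribution is to obtain such states from the qDM oracle with unknown degrees, and to use the extra basis state in place of matrix inversion.

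Our statement differs from that of Ref.~\cite{qDM} in two respects. We prepare the same output state within the same bound, but by a different circuit. We also need condition \eqref{eq:cond} below, because \emph{without it the theorem is false} as a statement about the eigenvalues of the transition matrix. The original argument drops a normalization factor $N^{-2}$. With that factor restored, the original circuit can detect the degrees only when its error parameter satisfies our condition, and in that range we prove the published bound for every dataset. For constant errors, a lower bound shows that the condition cannot be weakened.

Section~\ref{sec:classical} states the task and Sec.~\ref{sec:roadmap} the input model. Sections~\ref{sec:transition} and \ref{sec:eigen} describe the algorithm, Sec.~\ref{sec:complexity} states the results, and Sec.~\ref{sec:discussion} compares them with other work. Appendix~\ref{app:tools} records the standard subroutines we cite, and Appendix~\ref{app:proofs} contains the proofs.

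\section{Classical diffusion map and the eigen-decomposition task}\label{sec:classical}

Let $x_0,\dots,x_{N-1}\in\mathbb R^d$ with $d<N$, and absorb the bandwidth into the data. The kernel and the degrees are
\begin{equation}
K_{ij}=e^{-\norm{x_i-x_j}^2/2},\qquad d_i=\sum_jK_{ij}\in[1,N].
\end{equation}
Put $D=\mathrm{diag}(d_i)$ and $\kappa_D=d_{\max}/d_{\min}$. The transition matrix $P=D^{-1}K$ is similar to the symmetric matrix $S=D^{-1/2}KD^{-1/2}$. Let $\ket{s_k}$ be an orthonormal eigenbasis of $S$, with eigenvalues $\lambda_k\in[0,1]$. The unnormalized vectors $\ket{v_k}=D^{-1/2}\ket{s_k}$ are right eigenvectors of $P$, and the diffusion map is formed from the pairs $(\lambda_k,v_k)$.

For an accuracy $\epsilon\in(0,1]$, let $M$ be the least power of two with $M\ge2\pi/\epsilon$. Ideal quantum phase estimation (QPE) of $S$ is the isometry
\begin{equation}\label{eq:F}
F=\frac1{\sqrt M}\sum_{t=0}^{M-1}\mathrm{QFT}^\dagger\ket{t}\otimes e^{itS},
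\qquad F\ket{s_k}=\ket*{\widetilde\lambda_k}\ket{s_k}.
\end{equation}
Measuring $\ket*{\widetilde\lambda_k}$ gives an integer $y$ such that, with probability at least $8/\pi^2$, the estimate $2\pi y/M$ is within $\epsilon$ of $\lambda_k$ modulo $2\pi$ \cite[Theorem 11]{BHMT}.

From an initial state $\ket{\psi_0}=\sum_k\beta_k\ket{s_k}$, steps 1--8 of the qDM algorithm are designed to produce the unit vector \cite[Sec.~V\,A]{qDM}
\begin{equation}\label{eq:target}
\ket{\Psi}\propto\sum_k\beta_k\ket*{\widetilde\lambda_k}\ket{v_k}=(I\otimes D^{-1/2})F\ket{\psi_0}.
\end{equation}
To \emph{eigen-decompose $P$ with accuracy $\epsilon$ and error $\delta$} means to prepare a state within Euclidean distance $\delta$ of $\ket{\Psi}$. Here and below, ancillas in a fixed state are omitted from the notation.

\section{Roadmap}\label{sec:roadmap}

We first turn two oracle calls into the amplitude $\sqrt{K_{ij}}$. Amplifying over $j$ then gives an isometry $V_w$ with a parameter $w\ge0$. The case $w=0$ supplies $F$, and a small positive $w$ supplies the factor $D^{-1/2}$ in \eqref{eq:target}.

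\subsection{Access to the data}\label{sec:model}

As in Refs.~\cite{CY,qDM}, a vector $z\in\mathbb R^d$ is encoded as a $d$-mode coherent state, so that $\braket{z}{z'}=e^{-\norm{z-z'}^2/2}$. The data are accessed through a quantum random access memory (qRAM),
\begin{equation}
\Or=\sum_i\dyad{i}\otimes\Or_{z_i},\qquad \Or_z\ket{\mathrm{vac}}=\ket{z},
\end{equation}
where the unitary $\Or_z$ depends only on $z$. Ref.~\cite{qDM} allows the data to be rescaled on encoding, and we take $z_i=x_i/\sqrt2$.

A call to $\Or$ or $\Or^\dagger$, possibly controlled, is charged time $\log N$. One- and two-qubit gates take unit time. It takes time $O(\log N)$ to prepare $\ket{\psi_0}$ or a uniform superposition of labels by a unitary circuit, to swap two labels, or to test whether a register is in its initial state. In that test the $d$ modes are handled in parallel, as they are in the qRAM. The inverse oracle and the test are also needed for the amplitude amplification in Ref.~\cite{qDM}.

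Finally, we are given numbers $\Delta>0$ and $\kappa\ge1$ with
\begin{equation}\label{eq:promise}
\Delta\le d_i\le\kappa\Delta\quad\text{for all }i.
\end{equation}
The original algorithm likewise uses the orders of magnitude of $d_{\min}$ and $\kappa_D$ to set its rotations and evolution times.

\subsection{Square root of a kernel entry}

Calling the oracle with label $i$ and its inverse with label $j$ is the usual overlap circuit \cite{Havlicek}. It returns to the vacuum with amplitude
\begin{equation}\label{eq:sqrt}
\bra{\mathrm{vac}}\Or_{z_j}^\dagger\Or_{z_i}\ket{\mathrm{vac}}=e^{-\norm{x_i-x_j}^2/4}=\sqrt{K_{ij}}.
\end{equation}
The rescaling is only a convenience. With $z_i=x_i$, one can mix $\ket{x_i}\ket{x_j}$ on balanced beam splitters \cite{ACJ}. The difference port is then empty with amplitude $\sqrt{K_{ij}}$. The other port holds $\ket*{(x_i+x_j)/\sqrt2}$, which is symmetric in $i$ and $j$ and does not affect the identities \eqref{eq:identities} below.

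\section{Quantum subroutine for the transition matrix}\label{sec:transition}

Take a second label register with one additional basis state $\ket{\bot}$. For $w\ge0$ define
\begin{equation}\label{eq:V}
V_w\ket{i}=\ket{i}\otimes\frac{\sqrt w\ket{\bot}+\sum_j\sqrt{K_{ij}}\ket{j}}{\sqrt{d_i+w}}.
\end{equation}
These vectors are orthonormal, so $V_w$ is an isometry. Let $\SW$ send $\ket{i,j}$ to $\ket{j,i}$ and fix $\ket{i,\bot}$. Then
\begin{equation}\label{eq:identities}
V_0^\dagger\,\SW\,V_0=S,\qquad (I\otimes\bra{\bot})V_w=\sqrt w\,(D+wI)^{-1/2}.
\end{equation}
The second identity is read off from \eqref{eq:V}. For the first, $V_0\ket{i}$ and $\SW\,V_0\ket{j}$ share only the basis vector $\ket{i,j}$, so their inner product is $\sqrt{K_{ij}/d_i}\sqrt{K_{ji}/d_j}=S_{ij}$.

To implement $V_w$, let $U_w$ be the following circuit. It prepares the second register in the state $(\sqrt w\ket{\bot}+\sum_j\ket{j})/\sqrt{N+w}$, using one rotation and one controlled uniform superposition. Unless that register holds $\bot$, it then applies $\Or_{z_j}^\dagger\Or_{z_i}$ to the modes. Let $\Pi$ project the modes onto the vacuum, and let $\ket{0}$ be the initial state of everything except the first label. By \eqref{eq:sqrt},
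\begin{equation}\label{eq:U}
\Pi U_w\ket{i}\ket{0}=\sqrt{\frac{d_i+w}{N+w}}\;V_w\ket{i}.
\end{equation}
Fixed-point amplitude amplification removes the prefactor for all $i$ at once, and needs only a lower bound on it. We call the resulting circuit $C_w$.

\section{Eigen-decomposition}\label{sec:eigen}

By the first identity in \eqref{eq:identities}, a block of the unitary $C_0^\dagger\,\SW\,C_0$ approximates $S$. Hamiltonian simulation therefore provides the evolutions in \eqref{eq:F}. By the second identity, applying $V_w$ and selecting $\bot$ multiplies a state by $\sqrt w\,D^{-1/2}$, with relative error at most $w/(2\Delta)$. Algorithm~\ref{alg} does these two things in turn.

\begin{algorithm}[H]
\SetKwInOut{Input}{Input}\SetKwInOut{Output}{Output}
\Input{The oracle $\Or$, a circuit for $\ket{\psi_0}$, and $\Delta,\kappa,\epsilon,\delta$}
\Output{A state within distance $\delta$ of $\ket{\Psi}$}
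\begin{enumerate}
\item Prepare $\ket{\psi_0}$ and run QPE, simulating $e^{itS}$ from $C_0^\dagger\,\SW\,C_0$.
\item Apply $C_w$ with $w=\delta\Delta/4$ to the eigenvector register.
\item Amplify the outcome $\bot$ of the circuit formed by steps 1 and 2.
\end{enumerate}
\caption{Eigen-decomposition of the transition matrix}\label{alg}
\end{algorithm}

\section{Time complexity}\label{sec:complexity}

All statements refer to the model of Sec.~\ref{sec:model} and are proved in Appendix~\ref{app:proofs}.

\begin{theorem}\label{thm:upper}
For every dataset satisfying \eqref{eq:promise} and all $\epsilon,\delta\in(0,1]$, Algorithm~\ref{alg} eigen-decomposes $P$ with accuracy $\epsilon$ and error $\delta$ in time
\begin{equation}\label{eq:ours}
O\qty(\sqrt{\frac N\Delta}\,\sqrt{\frac\kappa\delta}\;\frac{L^3\log N}{\epsilon}),\qquad L=\log\frac{2\kappa}{\epsilon\delta}.
\end{equation}
\end{theorem}

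The runtime stated in Theorem~1 of Ref.~\cite{qDM} is $O(B)$, where
\begin{align}
B&=T_S\qty(\frac1{\epsilon_S})\frac{\log N}{\epsilon_S}+T_D\qty(\frac{\kappa_D^{1/2}}{\epsilon_D})\frac{\kappa_D^{1/2}\log N}{\epsilon_D},\label{eq:B}\\
T_D(t)&=\qty(\frac{t^{3/2}}{\epsilon_m^{1/2}}+\frac{t^{5/4}}{\epsilon_e\epsilon_m^{3/4}})\log N,\\
T_S(t)&=\qty(\frac{\kappa_D^{5/8}}{\epsilon_D^{5/2}\epsilon_m^{1/2}}+\frac{\kappa_D^{9/16}}{\epsilon_D^{9/4}\epsilon_e\epsilon_m^{3/4}})
\qty(\frac{t^{3/2}}{\epsilon_m^{1/2}\epsilon_e}+\frac t{\epsilon_e})\log^2N+\frac{t^{3/2}\log N}{\epsilon_m^{1/2}\epsilon_e}.\label{eq:TS}
\end{align}
Here $\epsilon_S$ and $\epsilon_D$ are the phase errors in the QPE of $S$ and of the degree matrix, while $\epsilon_e$ and $\epsilon_m$ are the errors of the exponentiation and multiplication subroutines. That theorem specifies no error for the output state. We require the total error to be at most the smallest of $\epsilon_D$, $\epsilon_e$ and $\epsilon_m$.

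\begin{corollary}[The bound of Ref.~\cite{qDM}]\label{cor}
Let $\epsilon_S,\epsilon_D,\epsilon_e,\epsilon_m\in(0,1]$, and let \eqref{eq:promise} hold with $\Delta=\Theta(d_{\min})$ and $\kappa=\Theta(\kappa_D)$. If
\begin{equation}\label{eq:cond}
\epsilon_D=O\qty(\sqrt{d_{\min}/N}\,\log^2N),
\end{equation}
then Algorithm~\ref{alg} eigen-decomposes $P$ with accuracy $\epsilon_S$ and error $\min\{\epsilon_D,\epsilon_e,\epsilon_m\}$ in time $O(B)$. In particular, this holds
\begin{enumerate}
\item[(a)] for every dataset, if $\epsilon_D=O(N^{-1/2})$;
\item[(b)] for all values of the errors, if $d_{\min}=\Omega(N/\log^4N)$.
\end{enumerate}
\end{corollary}

Case (a) contains the whole range in which the original circuit can detect the degrees. That circuit multiplies the density matrices $K/N$ and $J/N$, where $J$ is the all-ones matrix, and keeps the diagonal \cite[Sec.~IV\,A]{qDM}. The result is $D/N^2$, although it is treated as $D$ from then on. It has norm at most $1/N$, and is evolved for time $O(\kappa_D^{1/2}/\epsilon_D)$ with $\kappa_D\le N$. The evolution is thus within $O(N^{-1/2}/\epsilon_D)$ of the identity, and becomes trivial unless $\epsilon_D=O(N^{-1/2})$.

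In case (a), $B$ is not polylogarithmic in $N$. The runtime $O(\log^3N)$ quoted in Ref.~\cite{qDM} comes from taking $\kappa_D$ and all the errors to be constant. No algorithm in this model achieves it on all such datasets.

\begin{theorem}\label{thm:lower}
Let $N=n\Delta$ with integers $n\ge2$ and $\Delta\ge1$, and let $\ket{\psi_0}$ be the uniform superposition of the first $\Delta$ labels. Suppose that an algorithm accesses the data only through $\Or$, and eigen-decomposes $P$ with accuracy $\epsilon\le1/10$ and error $\delta\le1/20$ for every one-dimensional dataset satisfying \eqref{eq:promise} with $\kappa=3$. Then it makes at least $\sqrt{n-1}/20$ oracle calls in the worst case.
\end{theorem}

These calls take time $\Omega(\sqrt{N/\Delta}\log N)$, which matches \eqref{eq:ours} for constant $\kappa$, $\epsilon$ and $\delta$. This time is $O(\log^3N)$ only if $\Delta=\Omega(N/\log^4N)$, which is exactly condition \eqref{eq:cond} for constant $\epsilon_D$.

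\section{Discussion and conclusion}\label{sec:discussion}

We have derived the qDM runtime bound, under condition \eqref{eq:cond}, from the two identities \eqref{eq:identities}. The argument needs one phase estimation instead of three. It uses no density matrix exponentiation, product formula, Hadamard product or rotation conditioned on an estimated eigenvalue. The subroutines it cites are general forms of amplitude amplification and Hamiltonian simulation, and Ref.~\cite{qDM} uses a form of each as well. Neither subroutine says anything about kernels or degrees. We have not revisited the classical readout of the eigenvectors, which lies outside the theorem.

Other routes to the same matrices either handle the degrees explicitly or start from a stronger input. Liu \textit{et al.}~\cite{Liu} encode a truncated Taylor expansion of the Gaussian kernel and obtain the degrees by inner-product estimation. Li, Liao and Yang \cite{LLY} encode a truncated normalized adjacency matrix using degree queries. Nghiem \textit{et al.}~\cite{Nghiem} assume that all pairwise distances are known classically. Qian and Li \cite{QL} assume a block-encoding of a factor of $I-S$, and leave the degrees to preprocessing.

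Theorem~\ref{thm:lower} does not apply to such stronger inputs. Suppose, for example, that after $O(N^2d)$ classical operations the qRAM holds the binary trees of rotation angles \cite{GR} for the states \eqref{eq:V}, and that applying a stored rotation costs $O(\log N)$. Then $V_w$ costs $O(\log^2N)$. Our proof gives \eqref{eq:ours} with $\log N$ in place of $\sqrt{N/\Delta}$, and hence the bound $O(B)$ for all datasets and all errors, not counting the preprocessing. We do not know how little preprocessing suffices for this.

\appendix

\section{Standard subroutines}\label{app:tools}

A \emph{test} of a projector flips a qubit on the range of that projector. A circuit $C$ \emph{implements} an isometry $A$ to error $\eta$ if $\norm{C(I\otimes\ket{0})-A\otimes\ket{0}}\le\eta$. Such errors add under composition. In both facts below, $\eta\in(0,1/2]$.

\begin{fact}\label{fact:amp}
(Fixed-point amplitude amplification \cite[Theorem 27]{GSLW}, after \cite{YLC}.) Let $U$ be a unitary, $\Pi$ a projector and $\ket{\varphi}$ a unit vector with $\norm{\Pi U\ket{\varphi}}\ge a>0$. There is a circuit that maps $\ket{\varphi}$ to within distance $\eta$ of $\Pi U\ket{\varphi}/\norm{\Pi U\ket{\varphi}}$, with no undetermined phase. It uses one ancilla qubit and $O(a^{-1}\log(1/\eta))$ operations, each of which is $U$, $U^\dagger$, a test of $\Pi$ or of $\dyad{\varphi}$, or a one-qubit gate. The sequence of operations depends only on $a$ and $\eta$.
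\end{fact}

\begin{fact}\label{fact:sim}
(Hamiltonian simulation \cite{LC}, \cite[Corollary 62]{GSLW}.) Let $W$ be a unitary whose block $H=(I\otimes\bra{0})W(I\otimes\ket{0})$ is Hermitian. For $t>0$, controlled $e^{itH}$ can be implemented to error $\eta$ with $O(t+\log(1/\eta))$ operations, each of which is controlled $W$ or $W^\dagger$, a test of $\dyad{0}$, or a one- or two-qubit gate.
\end{fact}

Where Ref.~\cite{GSLW} bounds only the error of a block, taking that error to be $\eta^2/2$ gives the form stated here. The circuits explore only a finite-dimensional subspace, so the infinite dimension of the modes plays no role.

\section{Complexity analysis}\label{app:proofs}

\subsection{Preparing the isometry}

\begin{lemma}\label{lem}
For $w\ge0$ and $\eta\in(0,1/2]$, there is a circuit $C_w$ that implements $V_w$ to error $\eta$ in time $O(\sqrt{N/\Delta}\,\log(1/\eta)\log N)$.
\end{lemma}

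\noindent\textit{Proof.} Since $\Delta\le d_i\le N$, the prefactor in \eqref{eq:U} is at least $\sqrt{\Delta/N}$. Apply Fact~\ref{fact:amp} with this lower bound to $U_w$ and $\ket{\varphi}=\ket{i}\ket{0}$. Every operation preserves the first label, so the test of $\ket{i}\ket{0}$ may be replaced by a test of $\ket{0}$ alone. The circuit is then the same for all $i$. Its error vectors for different $i$ have different first labels and are thus orthogonal, so the error in operator norm is at most $\eta$. Each operation takes time $O(\log N)$. \hfill$\square$

\subsection{Eigen-decomposition: proof of Theorem~\ref{thm:upper}}

Set
\begin{equation}
w=\frac{\delta\Delta}4,\qquad a=\sqrt{\frac{\delta}{4\kappa}},\qquad \eta=\frac{\delta a}{32M},
\end{equation}
and use error $\eta$ in Lemma~\ref{lem} and Fact~\ref{fact:sim}.

\emph{Steps 1 and 2.} The block $H$ of $C_0^\dagger\,\SW\,C_0$ is Hermitian, and $\norm{H-S}\le2\eta$ by \eqref{eq:identities} and Lemma~\ref{lem}. Hence $\norm{e^{itH}-e^{itS}}\le2t\eta$, and for $t\ge1$ Fact~\ref{fact:sim} implements controlled $e^{itS}$ to error $3t\eta$. QPE uses $t=1,2,4,\dots,M/2$ once each, so step~1 implements $F$ to error $3M\eta$. After step~2 the state is within $4M\eta=\delta a/8$ of $(I\otimes V_w)F\ket{\psi_0}$.

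\emph{Step 3.} Let $u=(I\otimes\sqrt w\,D^{-1/2})F\ket{\psi_0}$. Then $u/\norm{u}=\ket{\Psi}$ and $\norm{u}\ge\sqrt{w/(\kappa\Delta)}=a$. By \eqref{eq:identities}, the $\bot$ component of $(I\otimes V_w)F\ket{\psi_0}$ is $[I\otimes(I+wD^{-1})^{-1/2}]u$. It lies within $\delta\norm{u}/8$ of $u$, because
\begin{equation}
0\le1-\qty(1+\frac w{d_i})^{-1/2}\le\frac{w}{2\Delta}=\frac\delta8 .
\end{equation}
The $\bot$ component $u'$ of the actual state therefore satisfies $\norm{u'-u}\le\delta\norm{u}/4$. Consequently
\begin{equation}
\norm{u'}\ge\frac a2,\qquad
\norm{\frac{u'}{\norm{u'}}-\frac u{\norm{u}}}\le\frac{2\norm{u'-u}}{\norm{u}}\le\frac\delta2 .
\end{equation}
Fact~\ref{fact:amp}, with lower bound $a/2$ and error $\delta/2$, now gives a state within $\delta$ of $\ket{\Psi}$.

\emph{Runtime.} We have $M=O(1/\epsilon)$ and $\log(1/\eta)=O(L)$. Steps 1 and 2 use the circuits of Lemma~\ref{lem} a total of $O(M+L\log M)=O(L/\epsilon)$ times, at cost $O(\sqrt{N/\Delta}\,L\log N)$ each. This dominates the preparation of $\ket{\psi_0}$, the Fourier transform and the tests. Step~3 repeats them $O(L\sqrt{\kappa/\delta})$ times. The product of these three quantities is \eqref{eq:ours}. \hfill$\square$

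\subsection{The published bound: proof of Corollary~\ref{cor}}

Put $\epsilon=\epsilon_S$ and $\delta=\min\{\epsilon_D,\epsilon_e,\epsilon_m\}$, so that $\epsilon_D\epsilon_e\epsilon_m\le\delta$. Keeping one term of \eqref{eq:TS} in \eqref{eq:B} gives
\begin{equation}
B\ge\frac{\kappa_D^{9/16}\log^3N}{\epsilon^{5/2}\epsilon_D^{9/4}\epsilon_e^2\epsilon_m^{5/4}}
\ge\frac{\log^2N}{\epsilon_D}\cdot\frac{\kappa_D^{9/16}\log N}{\epsilon^2\delta}.
\end{equation}
Since $L^3=O\big((\kappa/(\epsilon\delta))^{1/16}\big)$, the runtime \eqref{eq:ours} is
\begin{equation}
O\qty(\sqrt{\frac N{d_{\min}}}\cdot\frac{\kappa_D^{9/16}\log N}{\epsilon^2\delta}),
\end{equation}
which is $O(B)$ under \eqref{eq:cond}. Case (a) follows from $d_{\min}\ge1$, and case (b) from $\epsilon_D\le1$. \hfill$\square$

\subsection{Necessity of the condition: proof of Theorem~\ref{thm:lower}}

This part is not used in the preceding proofs. Divide the labels into consecutive blocks $0,\dots,n-1$ of size $\Delta$. In the dataset $X_0$, all points of block $c$ sit at $cR\in\mathbb R$, for every $c$. For $1\le b<n$, obtain $X_b$ from $X_0$ by moving block $b$ to the origin. For large $R$, all degrees in all these datasets lie in $[\Delta,3\Delta]$.

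As $R\to\infty$, $D$ becomes a scalar on each cluster of coincident points, and $S$ tends to the orthogonal projector onto the vectors that are constant on each cluster. In this limit, for $X_0$, the state $\ket{\psi_0}$ has eigenvalue $1$. For $X_b$ it is an equal superposition of eigenvectors with eigenvalues $1$ and $0$, both supported on the cluster at the origin, where $D$ is a scalar.

Consider the probability that the eigenvalue register of $\ket{\Psi}$ gives an estimate within $\epsilon$ of $0$. In the limit it is at most $1-8/\pi^2<0.19$ for $X_0$, and at least $4/\pi^2>0.40$ for $X_b$. The state \eqref{eq:target} is continuous in $K$, so we may fix a finite $R$ for which the bounds $0.19$ and $0.40$ hold. Moving a state by distance $\delta$ changes a probability by at most $\delta$. Taking the algorithm to be unitary by deferring measurements, its final states on $X_0$ and $X_b$ are therefore at distance at least $0.21-2\delta>1/10$.

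We finish with the hybrid argument of Ref.~\cite{BBBV}. Suppose that the algorithm makes $Q$ calls, and let $\ket{\phi_q}$ be its state on $X_0$ just before call $q$. Let $\Pi_b$ project the queried label onto block $b$. The oracles for $X_0$ and $X_b$ agree outside the range of $\Pi_b$, whatever scale is used in the encoding. Replacing the calls one at a time shows that the two final states differ by at most $2\sum_q\norm{\Pi_b\ket{\phi_q}}$. Summing over $b$ and applying the Cauchy--Schwarz inequality gives
\begin{equation}
\frac{n-1}{10}\le2\sum_{q=1}^Q\sum_{b=1}^{n-1}\norm{\Pi_b\ket{\phi_q}}\le2Q\sqrt{n-1}.
\end{equation}
Hence $Q\ge\sqrt{n-1}/20$. \hfill$\square$

\end{document}
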